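\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Wl}{W_{\mathrm{loc}}}
\newcommand{\Wg}{W_{\mathrm{glob}}}
\newcommand{\Fl}{F_{\mathrm{loc}}}
\newcommand{\Fg}{F_{\mathrm{glob}}}
\newcommand{\Ex}{\mathbb{E}}

\title{Marginal Pseudo-Likelihood Learning in High Dimensions:\\ Exact Error Rates and Consistency Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal pseudo-likelihood (MPL) is a closed-form score for learning the graph of a discrete Markov network. It was designed for large systems, but its consistency theorem keeps the number of variables $d$ fixed while the sample size $n$ grows. Here we determine how large $d$ can be. For every true graph of bounded degree, we find the worst-case error probability of the local MPL estimator up to constant factors. We do the same for the global estimator when the variables have equally many states, and show that unequal numbers of states can cause an additional type of failure. No bound is placed on the candidate Markov blankets. The results give necessary and sufficient conditions for uniform consistency. On a binary square grid, the condition is $d=o(n^2/\log n)$ for the local estimator and $d=o(n^4(\log n)^{1/4})$ for the global estimator. We also show that the original theorem can fail already when $d$ is of order $\log n$, unless nearly uniform conditional distributions are excluded. Finally, a simple graph prior removes both this exception and the polynomial limit on $d$, and we identify its critical strength.
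\end{abstract}

\section{Introduction}
A Markov network describes the conditional independencies of a multivariate distribution by an undirected graph \citep{Lauritzen1996}. Learning this graph through the likelihood is difficult, because the likelihood of a non-chordal model involves an intractable normalizing constant. The pseudo-likelihood \citep{Besag1975} avoids the constant by working with one conditional distribution at a time.

\citet{Pensar2017} integrated the pseudo-likelihood against Dirichlet priors and obtained the marginal pseudo-likelihood (MPL). The score can be maximized locally, over the Markov blanket of each node, or globally, over all graphs. Their main theorem states that, for a fixed network, both estimators are eventually almost surely correct. The score is typically applied when the number of variables is comparable to the sample size or larger \citep[see also][]{Pensar2019}, and a theorem for a fixed network does not cover that setting.

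Here we replace the consistency statement by matching upper and lower bounds on the error probability, which hold uniformly in the number of variables. The estimators are those of the original theorem, with no graph prior and no restriction on the search space. The original proof compares the MPL with an information criterion. That comparison breaks down for blankets with more configurations than observations, and in high dimensions almost all candidate blankets are of this kind. We therefore analyze the score of such blankets directly. We also show that the symmetry constraint of the global estimator can raise the admissible dimension by a power of the sample size.

Section 2 fixes the notation and the model class, and Section 3 reviews the existing guarantees. The results are stated and discussed in Section 4. Section 5 concludes, and the two appendices contain the proofs.

\section{Markov networks}
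Let $V=\{1,\dots,d\}$ and let the variable $X_j$ have $r_j$ states, where $2\le r_j\le r$. For $S\subseteq V$, the vector $X_S$ has $q_S=\prod_{i\in S}r_i$ configurations, with $q_\varnothing=1$. The true graph is $G^*=(V,E)$ and has maximum degree at most $\Delta$. The Markov blanket of $j$ is its set of neighbors, denoted by $mb(j)$ in $G^*$ and by $mb_G(j)$ in another graph $G$. We write $i\nsim j$ when $i$ and $j$ are distinct and not adjacent in $G^*$. The dataset $\mathbf x$ consists of $n$ independent observations from a distribution $P$, and $\mathbf x_j$ is its $j$th column. Logarithms are natural. The symbols $H$, $I$ and $D$ denote entropy, mutual information and Kullback--Leibler divergence.

We assume throughout that $P$ is positive and Markov with respect to $G^*$, that is, $p(x_j\mid x_{V\setminus j})=p(x_j\mid x_{mb(j)})$. Two quantities measure the strength of the signal:
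\[
\kappa=\min_{\{i,j\}\in E}I(X_i;X_j\mid X_{V\setminus\{i,j\}}),\qquad
\eta=\min_{j\in V}\big[\log r_j-H(X_j\mid X_{V\setminus j})\big].
\]
The first is the strength of the weakest edge, with $\kappa=\infty$ if there are no edges. The second measures how far the conditional distributions are from uniform. The bracket defining $\eta$ is at least $\kappa$ at every node that has a neighbor.

Fix $\varepsilon\in(0,1/r)$ and a constant $C_0$, and put $c_0=1/(4\log(1/\varepsilon))$. The class $\mathcal P_n(G^*)$ consists of the distributions for which
\begin{enumerate}
\item[(C1)] $p(x_j\mid x_{V\setminus j})\ge\varepsilon$ for all $j$ and $x$;
\item[(C2)] $n\kappa\ge C_0\log n$;
\item[(C3)] $n\eta\ge C_0\log^2n$, or else $d\le c_0\log n$.
\end{enumerate}
Interactions of any order are allowed. We assume neither faithfulness nor decay of correlations. A fixed positive distribution that is faithful to $G^*$ belongs to $\mathcal P_n(G^*)$ for small $\varepsilon$ and all large $n$.

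\section{Structure learning}
The existing guarantees for pseudo-likelihood scores with full conditional probability tables concern few candidate variables. \citet{Csiszar2006} proved consistency of the pseudo-Bayesian information criterion for lattice fields, with candidate neighborhoods of slowly growing radius. The MPL theorem of \citet{Pensar2017} builds on this result and has fixed $d$, as does its extension to contextual networks \citep{Pensar2017b}. \citet{Leonardi2019} treat a penalized pseudo-likelihood without assuming positivity, and allow $o(\log n)$ candidate variables. \citet{Leonardi2023} prove consistency of the corresponding global estimator for a fixed number of variables and dependent observations.

High-dimensional guarantees are available for other procedures. These include $L_1$-regularized logistic regression \citep{Ravikumar2010} and several algorithms for general discrete networks \citep{Bresler2013,Hamilton2017,Klivans2017}. With suitably chosen thresholds or regularization, they need a sample size of order $\log d$, and this order is necessary \citep{Santhanam2012}.

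The closest high-dimensional result is due to \citet{Barber2015}, who apply the extended BIC of \citet{Chen2008} to the logistic regressions of an Ising model. For $d\le n^a$, they prove that all neighborhoods are recovered if each neighbor is charged an extra $\gamma\log d$ on the log-likelihood scale, with $\gamma>2-1/(2a)$. The ordinary BIC is thus covered when $a<1/4$. Their theorem allows growing degrees. It gives a sufficient condition for a local estimator, and it restricts the size of the candidate neighborhoods.

\section{Marginal pseudo-likelihood}
\subsection{Definition}
Fix an equivalent sample size $N>0$. For a node $j$ and a candidate blanket $S\subseteq V\setminus j$, let $n_{il}$ count the observations with $X_j$ in state $i$ and $X_S$ in configuration $l$, and let $n_l=\sum_in_{il}$. The local MPL is
\begin{equation}\label{eq:mpl}
M_j(S)=\prod_{l=1}^{q_S}\frac{\Gamma(\alpha)}{\Gamma(n_l+\alpha)}\prod_{i=1}^{r_j}\frac{\Gamma(n_{il}+\alpha/r_j)}{\Gamma(\alpha/r_j)},\qquad \alpha=\frac N{q_S}.
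\end{equation}
The local estimator maximizes $M_j(S)$ over all $S\subseteq V\setminus j$, separately for each $j$. The global estimator maximizes $\prod_jM_j(mb_G(j))$ over all undirected graphs $G$.

Let $\Fl$ be the event that $mb(j)$ is not the unique local maximizer for some $j$. Let $\Fg$ be the event that $G^*$ is not the unique global maximizer. Then $\Fg\subseteq\Fl$. All our lower bounds exhibit a competitor with a strictly higher score, so the treatment of ties is immaterial.

\subsection{Properties}
For $i\nsim j$, define
\[
\nu_{ij}=(r_i-1)(r_j-1)\,q_{mb(j)},\qquad \mu_{ij}=(r_i-1)(r_j-1)\,q_{mb(i)\cap mb(j)}.
\]
Thus $\nu_{ij}$ is the number of parameters added when $i$ joins the blanket of $j$. The error probabilities are governed by
\[
\Wl=\sum_{i\nsim j}\frac{(\log n)^{\nu_{ij}/2-1}}{n^{\nu_{ij}/2}},\qquad
\Wg=\sum_{i\nsim j}\frac{(\log n)^{\mu_{ij}/2-1}}{n^{(\nu_{ij}+\nu_{ji})/4}},\qquad
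Z=\max_i\sum_{j:\,i\nsim j}n^{-\nu_{ij}/2},
\]
where the first two sums run over ordered pairs. These quantities depend only on $n$, the graph and the numbers of states.

\begin{theorem}\label{thm:main}
Fix $r,\Delta,\varepsilon,N$ and $\delta\in(0,1/5]$. For every sufficiently large $C_0$ there are positive constants $c,C,n_0$ such that the following holds for all $n\ge n_0$, all $d$, and every graph $G^*$ on $d$ nodes that has maximum degree at most $\Delta$ and is not complete.
\begin{enumerate}
\item[(a)] The local estimator satisfies
\[
c\min(1,\Wl)\le\sup_{P\in\mathcal P_n(G^*)}\Pr(\Fl)\le C\min(1,\Wl).
\]
\item[(b)] If all variables have the same number of states, or if $Z\le n^{-\delta}$, the global estimator satisfies
\[
c\min(1,\Wg)\le\sup_{P\in\mathcal P_n(G^*)}\Pr(\Fg)\le C\min(1,\Wg).
\]
\item[(c)] If $Z\ge n^{\delta}$, then $\sup_{P\in\mathcal P_n(G^*)}\Pr(\Fg)\ge c$.
\item[(d)] For an infinite sequence of observations from any $P\in\mathcal P_n(G^*)$, the probability that $\Fl$ occurs at some sample size $m\ge n$ is at most $(\log n)^C\,\Wl$.
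\end{enumerate}
\end{theorem}
\noindent{\bf Proof } The proof is given in Appendix A.
\medskip

For a fixed network the bound in (d) tends to zero, which gives the almost sure consistency theorem of \citet{Pensar2017}. For a complete graph, where $\Wl=0$, the proof of (d) gives the bound $O(1/n)$ instead.

Call an estimator \emph{uniformly consistent} along a sequence of graphs $G^*_n$ if its worst-case error probability over $\mathcal P_n(G^*_n)$ tends to zero. By Theorem \ref{thm:main}, the local estimator is uniformly consistent exactly when $\Wl\to0$. With equal numbers of states, the global estimator is uniformly consistent exactly when $\Wg\to0$.

\begin{corollary}\label{cor:examples}
The following conditions are necessary and sufficient for uniform consistency. In the first row $d\ge\Delta+2$ and $\nu=(r-1)^2r^\Delta$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\small
\begin{tabular}{l|c|c}
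True graph & Local estimator & Global estimator\\ \hline
$\Delta$-regular, $r$ states & $d=o\big(n^{\nu/4}(\log n)^{1/2-\nu/4}\big)$ & $d=o\big(n^{\nu/4}(\log n)^{1/2-(r-1)^2/4}\big)$\\
No edges, binary & $d=o\big((n\log n)^{1/4}\big)$ & $d=o\big((n\log n)^{1/4}\big)$\\
$\sqrt d\times\sqrt d$ grid, binary & $d=o\big(n^2/\log n\big)$ & $d=o\big(n^4(\log n)^{1/4}\big)$
\end{tabular}
\end{center}
\end{corollary}
\noindent{\bf Proof } The proof is given in Appendix B.
\medskip

The automatic regularization of the MPL can therefore handle $d$ far larger than $n$, but never more than a power of $n$. A node with a large true blanket pays heavily for an additional neighbor, so false edges arise first at nodes of low degree. On the grid, the four corners determine the local threshold. In the global score both endpoints pay for a false edge, and the interior nodes protect the corners.

Part (c) describes a different failure. Once a blanket separates all observations, its score equals $r_j^{-n}$ and further neighbors cost the node nothing. The node can then become a false hub, joined to every other node whose score it happens to improve. This can occur even though $\Wg\to0$. For example, take one binary node joined to one five-state node, together with $n^3$ isolated five-state nodes. Then $\Wg=O(n^{-2}\log^7n)$, whereas $Z\ge n$.

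The same saturation shows that (C3) cannot be omitted.

\begin{proposition}\label{prop:uniform}
Let the variables be independent and uniform on $r$ states, and let $d\ge3\log n/\log r$. With probability tending to one as $n\to\infty$, the complete graph has a higher MPL than the true, empty graph. Hence both estimators fail.
\end{proposition}
\noindent{\bf Proof } The proof is given in Appendix B.
\medskip

This distribution is positive and faithful to the empty graph. The assumptions of the fixed-dimensional theorem are therefore insufficient already for logarithmic $d$.

\subsection{A graph prior}
Both obstructions disappear under the prior $p(G)\propto\prod_jd^{-\gamma|mb_G(j)|}$. This prior replaces $M_j(S)$ by $d^{-\gamma|S|}M_j(S)$ in the definitions of both estimators.

\begin{theorem}\label{thm:prior}
Fix $r,\Delta,\varepsilon,N$ and $\gamma\ge0$, and consider the estimators with this prior.
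\begin{enumerate}
\item[(a)] If $\gamma>2$, there are constants $C_0,C,n_0$ such that, for all $n\ge n_0$ and $d\ge2$, condition (C1) and $n\min(\kappa,1)\ge C_0\log(nd)$ imply
\[
\Pr(\Fg)\le\Pr(\Fl)\le(\log n)^Cn^{-1/2}.
\]
\item[(b)] If $\gamma<2$, then $\liminf_n\Pr(\Fg)>0$ for $d=\lceil n^{1/(2-\gamma)}\rceil$ independent binary variables satisfying (C1).
\end{enumerate}
\end{theorem}
\noindent{\bf Proof } The proof is given in Appendix B.
\medskip

With $\gamma=3$, say, the estimators use no knowledge of $\Delta$, $\varepsilon$ or $\kappa$, and $d$ may be exponential in $n$. For $d\ge n$ and $\Delta\ge1$, the dependence of the sample size on $d$ and $\kappa$ is optimal. Indeed, the $\binom d2$ zero-field Ising models with a single edge of strength $\kappa$ all have divergence $\kappa$ from the uniform distribution. Fano's inequality, used as in \citet{Santhanam2012}, then bounds the worst-case error of any estimator from below by $1-(n\kappa+\log2)/\log\binom d2$.

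\subsection{Related work}
The prior in Theorem \ref{thm:prior} is the one behind the extended BIC, and the value $2$ already appears in the sufficient condition of \citet{Barber2015}. Our contribution there is the treatment of the MPL with an unrestricted search, together with the converse. Their exponent $1/4$ for the ordinary BIC agrees with the second row of Corollary \ref{cor:examples}.

Proposition \ref{prop:uniform} is an analogue of a result of \citet{Csiszar2000}, who showed that the unrestricted Bayesian estimator of the order of a Markov chain is inconsistent for uniform independent data. The score \eqref{eq:mpl} is the local BDeu score of a Bayesian network, and its irregular behavior on sparse tables is discussed by \citet{Suzuki2017} and \citet{Scutari2018}.

Our proofs use several known tools. Bounding a score ratio through a Hellinger affinity is standard in the theory of minimum description length \citep{Barron1991}. The antisymmetric transfers in Section A.5 are the Lagrange multipliers of dual decomposition \citep{Sontag2011}, used here only as a proof device. The Gaussian approximation in Section A.3 is the classical local limit argument for the multinomial distribution.

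\section{Conclusions}
We have determined the order of the worst-case error probability of the MPL estimators as a function of the true graph, and hence the dimensions in which they are uniformly consistent. Enforcing symmetry among the Markov blankets can enlarge this range by a power of $n$. A prior that charges each blanket member $\gamma\log d$, with $\gamma>2$, extends it to exponentially many variables.

The results assume bounded degrees and state spaces, and the constants have not been optimized. The lower bounds concern the worst case over the model class, so a particular strongly dependent network may tolerate a larger dimension. For unequal numbers of states, the range $n^{-\delta}<Z<n^\delta$ is not settled for the global estimator. Like the original theorem, our results concern exact maximizers rather than the output of hill climbing.

\appendix
\section*{Appendix A.}
Here we prove Theorem \ref{thm:main}. We first exclude blankets that are too large or miss a true neighbor, and then estimate the probability of a single false edge. The upper and lower bounds are assembled from these two steps.

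\subsection*{A.1 Preliminaries}
Put
\[
L=\log n,\qquad B=r^{\Delta+2},\qquad t_{ij}=\tfrac12\nu_{ij}L,\qquad \tau_{ij}=\tfrac12(t_{ij}+t_{ji}).
\]
We first choose a large integer $s>B$, depending only on $r,\Delta,\delta$. We then choose $C_0$, and finally $n_0$. The letters $c,C$ denote positive constants that may change between occurrences. They and the constants in $O(\cdot)$ may depend on $s$ and the fixed parameters, but not on $C_0,n,d,G^*$ or $P$. An event is \emph{negligible} if its probability is $O(n^{-3B})$.

Every term of $\Wl$ and $\Wg$ is at least $n^{-B}$, so negligible events do not affect the upper bounds. Each sum has at least $d(d-1-\Delta)$ terms. Hence $d\le n^B$ whenever one of the sums is at most $1$. Since $\nu_{ij},\mu_{ij}\ge1$, we also have
\begin{equation}\label{eq:sums}
\sum_{i\nsim j}e^{-t_{ij}}\le L^{1/2}\Wl,\qquad \sum_{i\nsim j}e^{-\tau_{ij}}\le L^{1/2}\Wg.
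\end{equation}

By (C1), the conditional probabilities of $X_j$ given any set of other variables lie in $[\varepsilon,1-\varepsilon]$. Thus $\varepsilon^{|S|}\le p(x_S)\le(1-\varepsilon)^{|S|}$. Given the other columns, $\mathbf x_j$ has the probability mass function
\[
p_j=\prod_{k=1}^np(x_{k,j}\mid x_{k,mb(j)}).
\]
The columns of pairwise non-adjacent nodes are conditionally independent given the remaining columns, with these same laws.

We use the following inequality of \citet[Theorem I.3]{Agrawal2020}. If $\hat Q$ is the empirical distribution of $m$ independent draws from a distribution $Q$ on $k$ points, then
\begin{equation}\label{eq:mgf}
\Ex\exp\{\theta mD(\hat Q\|Q)\}\le(1-\theta)^{-(k-1)},\qquad0\le\theta<1.
\end{equation}
For $y\ge1$, the choice $\theta=1-1/y$ gives $\Pr(mD(\hat Q\|Q)\ge y)\le y^{k-1}e^{1-y}$.

Hats denote empirical quantities, and $D_U=D(\hat P_U\|P_U)$. Define the event
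\[
\Omega=\big\{nD_U\le4B|U|\log(nd)\text{ for all $U\subseteq V$ with }|U|\le s+\Delta+1\big\}.
\]
Its complement is negligible by a union bound. Whenever we use $\Omega$, the ratio $n/\log(nd)$ exceeds a large constant. Pinsker's inequality then shows that, on $\Omega$, all probabilities $\hat p(x_U)$ in these tables are at least $c$.

If $|S|\le s$ and all probabilities $\hat p(x_j,x_S)$ are at least $c$, Stirling's formula applied to \eqref{eq:mpl} gives
\begin{equation}\label{eq:stirling}
\log M_j(S)=-n\hat H(X_j\mid X_S)-\tfrac12(r_j-1)q_SL+O(1).
\end{equation}
The first term is the maximized conditional log-likelihood. Therefore, on $\Omega$,
\begin{equation}\label{eq:true}
M_j(mb(j))\ge n^{-B}p_j.
\end{equation}

Call a blanket $S$ \emph{regular} for $j$ if $S\supseteq mb(j)$ and $|S|\le s$, and \emph{irregular} otherwise. If $S$ is regular and $A=S\setminus mb(j)$ is nonempty, call $A$ an \emph{extension} of $j$, and put
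\[
\Lambda_j(A)=\log\frac{M_j(S)}{M_j(mb(j))},\qquad R_j(A)=n\hat I(X_j;X_A\mid X_{mb(j)}).
\]
We abbreviate $\Lambda_j(\{i\})$ to $\Lambda_{ij}$. Since $q_A-1\ge\sum_{i\in A}(r_i-1)+\mathbf 1\{|A|\ge2\}$, formula \eqref{eq:stirling} shows that, on $\Omega$,
\begin{equation}\label{eq:ext}
\Lambda_j(A)\le R_j(A)-\sum_{i\in A}t_{ij}-\tfrac12L\,\mathbf 1\{|A|\ge2\}+C.
\end{equation}
The conditional independence of $X_j$ and $X_A$ given $X_{mb(j)}$ yields
\begin{equation}\label{eq:R}
R_j(A)=n\big(D_{S\cup j}-D_S-D_{mb(j)\cup j}+D_{mb(j)}\big)\le n(D_{S\cup j}-D_S)\le nD_{S\cup j}.
\end{equation}
Given the other columns, $n(D_{S\cup j}-D_S)=\sum_ln_lD(\hat p(\cdot\mid l)\|p(\cdot\mid l))$ is a sum of at most $r^s$ independent terms, each satisfying \eqref{eq:mgf}. Consequently, for all real $y$,
\begin{equation}\label{eq:tail}
\Pr\big(R_j(A)\ge y\mid\mathbf x_{V\setminus j}\big)\le C(1+|y|)^Ce^{-y}.
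\end{equation}

\subsection*{A.2 Irregular blankets}
\begin{lemma}\label{lem:irregular}
Let $d\le n^B$ and $P\in\mathcal P_n(G^*)$. Outside a negligible event, every node $j$ and every irregular blanket $S$ satisfy
\[
\log M_j(S)\le\log M_j(mb(j))-s^3L.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:true}, it suffices to exclude the inequalities
\begin{equation}\label{eq:bad}
M_j(S)\ge n^{-2s^3}p_j.
\end{equation}
Put $m_1=\lceil3L/\varepsilon\rceil$. We consider four ranges of $|S|$.

\smallskip\noindent\emph{Case 1: $|S|\le s$.}
Here $S$ misses a neighbor $i$ of $j$. Put $T=S\cup mb(j)$, $U=T\cup j$ and $\hat I=\hat I(X_j;X_{T\setminus S}\mid X_S)$. A marginal likelihood is at most the maximized likelihood, so
\[
\log\big(M_j(S)/p_j\big)\le n(D_U-D_T)-n\hat I\le nD_U-n\hat I.
\]
The distribution $Q(x_U)=\hat p(x_T)\hat p(x_j\mid x_S)$ satisfies $D(\hat P_U\|Q)=\hat I$, and on $\Omega$ its probabilities are at least $c$. Since $S\subseteq V\setminus\{i,j\}$,
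\[
\kappa\le H(X_j\mid X_S)-H(X_j\mid X_T)\le D(P_U\|Q)\le C\|P_U-Q\|_1^2\le C(D_U+\hat I).
\]
The second inequality follows from the chain rule for $D$. The third bounds $D$ by the chi-square divergence, and the fourth uses the triangle inequality and Pinsker's inequality. Thus, on $\Omega$,
\begin{equation}\label{eq:under}
\log\big(M_j(S)/p_j\big)\le C\log(nd)-cn\kappa.
\end{equation}
By (C2), this excludes \eqref{eq:bad} when $C_0$ is large.

\smallskip
For the other cases we condition on $\mathbf x_{V\setminus j}$. The configurations of $X_S$ partition the observations into cells. As functions of $\mathbf x_j$, both $M_j(S)$ and $p_j$ are probability mass functions that factorize over the cells. Let $M^l$ and $p^l$ be their factors in cell $l$, and let $\rho_l=\sum\sqrt{M^lp^l}\le1$, where the sum runs over the possible entries of $\mathbf x_j$ in that cell. Markov's inequality for $(M_j(S)/p_j)^{1/2}$ gives
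\begin{equation}\label{eq:hell}
\Pr\big(M_j(S)\ge e^{-y}p_j\mid\mathbf x_{V\setminus j}\big)\le e^{y/2}\prod_l\rho_l.
\end{equation}
For any event $\mathcal E$ concerning the cell, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:test}
\rho_l\le\sqrt{M^l(\mathcal E)}+\sqrt{p^l(\mathcal E^c)}.
\end{equation}
The conditions on counts under which we apply \eqref{eq:hell} to a pair $(j,S)$ will depend only on $\mathbf x_{V\setminus j}$.

\smallskip\noindent\emph{Case 2: $s<|S|\le c_0L$.}
We first show that, for every $S$ and every nonempty cell,
\begin{equation}\label{eq:cell}
\rho_l\le Cn_l^{-1/8}.
\end{equation}
We may assume $2n_l^{-1/4}\le\varepsilon/2$. Let $Y$ count the entries of the cell that are in the first state. Under $p^l$ its mean is $n_l\bar p$, with $\bar p\in[\varepsilon,1-\varepsilon]$. Take $\mathcal E=\{|Y-n_l\bar p|\le n_l^{3/4}\}$. Chebyshev's inequality gives $p^l(\mathcal E^c)\le n_l^{-1/2}$.

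Under $M^l$, the variable $Y$ is binomial with a random success probability $\theta$, which has a beta distribution with both parameters at most $N$. The beta function decreases in each argument, so the density of $\theta$ on $[\varepsilon/2,1-\varepsilon/2]$ is at most $(2/\varepsilon)^2\Gamma(2N)/\Gamma(N)^2$. The event $\mathcal E$ requires $|Y-n_l\theta|>n_l^{3/4}$ or $|\theta-\bar p|\le2n_l^{-1/4}$. Hence $M^l(\mathcal E)\le Cn_l^{-1/4}$, and \eqref{eq:test} proves \eqref{eq:cell}.

In the present range each configuration of $X_S$ has probability at least $\varepsilon^{c_0L}=n^{-1/4}$, and there are $e^{O(L^2)}$ pairs $(S,x_S)$. By Chernoff's bound, outside a negligible event every such configuration occurs at least $n^{3/4}/2$ times. There are then at least $2^{|S|}$ cells, each with $\rho_l\le n^{-1/12}$. By \eqref{eq:hell}, the remaining probability of \eqref{eq:bad} in this range is at most
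\[
\sum_{m>s}n^{B(m+1)+s^3-2^m/12},
\]
which is negligible when $s$ is large. This case uses only (C1) and $d\le n^B$.

\smallskip\noindent\emph{Case 3: $c_0L<|S|\le m_1$.}
If such a set exists, (C3) gives $n\eta\ge C_0L^2$. Define $a\in(0,1/8]$ by $(1-\varepsilon)^{c_0L}=n^{-2a}$. By Chernoff's bound, outside a negligible event all cells of all these sets have at most $2n^{1-2a}$ observations. We may also assume, as on $\Omega$, that every configuration of $X_{mb(j)}$ occurs at least $cn$ times.

For a cell with $n_l\ge2$, let $\mathcal E$ be the event that its entries are not all equal. Then $p^l(\mathcal E^c)\le1-\varepsilon$. Under $M^l$, after $k$ equal entries the next one differs with probability at most $\alpha/k$. Since $\alpha\le N2^{-c_0L}$, we get $M^l(\mathcal E)\le\alpha(1+L)=o(1)$. Thus $\rho_l\le e^{-\varepsilon/4}$ by \eqref{eq:test}. If there are at least $n^a$ such cells, then $\prod_l\rho_l\le e^{-\varepsilon n^a/4}$.

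Otherwise, all but $2n^{1-a}$ observations are alone in their cells. In a cell with one observation $M^l$ is uniform, and
\[
D(p^l\|M^l)\le r_j\sum(p^l-M^l)^2\le4r\sum\big(\sqrt{p^l}-\sqrt{M^l}\big)^2=8r(1-\rho_l).
\]
The divergence of $p(\cdot\mid x_{mb(j)})$ from the uniform distribution has mean at least $\eta$, so it is at least $\eta$ for some configuration of $X_{mb(j)}$. At least $cn-2n^{1-a}$ single-observation cells carry that configuration. Hence $\prod_l\rho_l\le e^{-cn\eta}$.

In both situations $\prod_l\rho_l\le e^{-cC_0L^2}$ for $n\ge n_0$. There are $e^{O(L^2)}$ pairs $(j,S)$, so \eqref{eq:hell} excludes \eqref{eq:bad} outside a negligible event when $C_0$ is large.

\smallskip\noindent\emph{Case 4: $|S|>m_1$.}
Call an observation a \emph{repeat} on $S$ if it agrees on $S$ with an earlier observation. For a set of size $m_1$, each observation is a repeat with conditional probability at most $n(1-\varepsilon)^{m_1}\le n^{-2}$, given the earlier ones. The probability of at least $k$ repeats is therefore at most $n^{-k}$. Take $k=Bm_1+3B=O(L)$. Outside a negligible event, every set of size $m_1$ has fewer than $k$ repeats, and then so does every larger set.

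Each nonempty cell contributes a factor of at most $1/r_j$ to $M_j(S)$. Hence $M_j(S)\le r_j^{k-n}$ for all these sets simultaneously. Now apply the argument of \eqref{eq:hell} to the uniform mass function $r_j^{-n}$, with every observation in its own cell. By the calculation in Case 3, the event that $r_j^{k-n}\ge n^{-2s^3}p_j$ for some $j$ is negligible.
\end{proof}

\subsection*{A.3 A single false edge}
This section uses only (C1) and holds for every $d$. Let $|U|\le4\Delta+4$, and identify $L^2(P_U)$ with $\mathbb R^{q_U}$ through $f\mapsto f\sqrt{P_U}$. For $T\subseteq U$, conditional expectation given $X_T$ is an orthogonal projection $\Ex_T$. For $i\nsim j$ with $\{i,j\}\cup mb(j)\subseteq U$, write $S=mb(j)$ and define
\[
\Pi_{ij}=\Ex_{S\cup\{i,j\}}-\Ex_{S\cup i}-\Ex_{S\cup j}+\Ex_S.
\]
Conditional independence gives $\Ex_{S\cup i}\Ex_{S\cup j}=\Ex_S$. Therefore $\Pi_{ij}$ is an orthogonal projection of rank $\nu_{ij}$. Its range consists of the functions of $X_{S\cup\{i,j\}}$ that are annihilated by both $\Ex_{S\cup i}$ and $\Ex_{S\cup j}$. Let $g$ be a standard Gaussian vector in $\mathbb R^{q_U}$.

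\begin{lemma}\label{lem:gauss}
Fix $a>0$. Let each of $Y_1,Y_2$ be a sum of one or two statistics of the form $\Lambda_{ij}+t_{ij}$, and let $Q_1,Q_2$ be the corresponding sums of the matrices $\Pi_{ij}$. Put $\Psi(y_1,y_2)=\Pr(\frac12g^\top Q_1g\ge y_1,\ \frac12g^\top Q_2g\ge y_2)$. For large $n$ and all $y_1,y_2$,
\[
c\,\Psi(y_1+C,y_2+C)-n^{-a}\le\Pr(Y_1\ge y_1,\ Y_2\ge y_2)\le C\,\Psi(y_1-C,y_2-C)+n^{-a},
\]
where the constants may also depend on $a$. The same holds if each $\Pi_{ij}$ is replaced by a matrix at distance $O(1/L)$ from it.
\end{lemma}
\begin{proof}
Let $z=\sqrt n(\hat P_U-P_U)/\sqrt{P_U}$. For a large constant $b$, the events $\|z\|^2>bL$ and $\|g\|^2>bL/2$ have probability $O(n^{-a-1})$, by Hoeffding's inequality and the Gaussian tail bound. On the ball $\|z\|^2\le bL$, Taylor expansion gives
\[
nD_T=\tfrac12\|\Ex_Tz\|^2+O(L^{3/2}n^{-1/2}),\qquad T\subseteq U.
\]
By \eqref{eq:stirling} and the identity in \eqref{eq:R}, we have $\Lambda_{ij}+t_{ij}=\frac12z^\top\Pi_{ij}z+O(1)$ on this ball.

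The vector $z$ lies on a translated lattice in the hyperplane orthogonal to $\sqrt{P_U}$. A fundamental cell of the lattice has diameter $O(n^{-1/2})$ and volume of order $n^{-(q_U-1)/2}$. By Stirling's formula and the expansion of $nD_U$, each lattice point $w$ in the ball has probability of order $n^{-(q_U-1)/2}e^{-\|w\|^2/2}$. Within the ball, a quadratic form of bounded norm varies by $O(\sqrt{L/n})$ over a cell. Thus $\Pr(z=w)$ is within constant factors of the standard Gaussian measure of the cell of $w$ in the hyperplane. The matrices $Q_1,Q_2$ annihilate $\sqrt{P_U}$, so summing over cells proves both inequalities. The last assertion holds because such a replacement changes the quadratic forms by $O(1)$ when $\|g\|^2\le bL$.
\end{proof}

Let $w_{ij}$ and $v_{ij}$ be the terms of $\Wl$ and $\Wg$, respectively. We use the standard estimate $\Pr(\frac12\chi^2_k\ge t)\asymp t^{k/2-1}e^{-t}$ for $t\ge1$, where $\asymp$ means equality up to constant factors.

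\begin{lemma}\label{lem:edge}
For $i\nsim j$, we have $\Pr(\Lambda_{ij}\ge0)\le Cw_{ij}$ and $\Pr(\Lambda_{ij}+\Lambda_{ji}\ge0)\le Cv_{ij}$.
\end{lemma}
\begin{proof}
The first bound follows from Lemma \ref{lem:gauss} with $a=3B$, since $g^\top\Pi_{ij}g$ is chi-square with $\nu_{ij}$ degrees of freedom.

For the second, take $U=\{i,j\}\cup mb(i)\cup mb(j)$. The eigenvalues of $\Pi_{ij}+\Pi_{ji}$ lie in $[0,2]$, and the eigenspace of $2$ is the intersection of the two ranges. By positivity, a function in this intersection depends only on $x_i$, $x_j$ and $x_{mb(i)\cap mb(j)}$. Fix the last argument and extend it to a configuration of $X_{mb(j)}$. The function becomes an $r_i\times r_j$ matrix whose row and column sums vanish, with the positive weights $p(x_j\mid x_{mb(j)})$ and $p(x_i\mid x_{mb(j)})$. The intersection therefore has dimension at most $\mu=\mu_{ij}$, and the $(\mu+1)$th largest eigenvalue is less than $2$.

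This eigenvalue is continuous in $P_U$. The tables with entries at least $\varepsilon^{|U|}$, under which $X_i$ and $X_j$ are independent given either blanket, form a compact set. Up to relabeling there are finitely many choices of the blankets and state spaces. The eigenvalue is thus at most $2(1-c)$, uniformly. Hence $\frac14g^\top(\Pi_{ij}+\Pi_{ji})g$ is stochastically dominated by $\frac12\chi^2_\mu+\xi$, where $\xi$ is independent of the first term and distributed as $\frac12(1-c)\chi^2_{q_U}$. In particular, $\Ex e^{\theta\xi}\le C$ for a constant $\theta>1$.

Conditioning on $\xi$ and splitting at $\xi=t/2$ gives, for $t\ge2$,
\[
\Pr\big(\tfrac12\chi^2_\mu+\xi\ge t\big)\le Ct^{\mu/2-1}e^{-t}\,\Ex e^\xi+Ct^\mu e^{-t}\,\Ex\big[e^\xi;\,\xi>t/2\big]\le Ct^{\mu/2-1}e^{-t}.
\]
Take $t=\tau_{ij}-C$ and apply Lemma \ref{lem:gauss}.
\end{proof}

\subsection*{A.4 The upper bound in (a), and part (d)}
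We may assume $\Wl\le1$. By Lemma \ref{lem:irregular}, outside a negligible event a local error requires an extension with $\Lambda_j(A)\ge0$. Extensions of size one contribute at most $C\Wl$, by Lemma \ref{lem:edge}. By \eqref{eq:ext}, \eqref{eq:tail} and \eqref{eq:sums}, the others contribute at most
\[
L^Cn^{-1/2}\sum_j\sum_{h=2}^s\Big(\sum_{i:\,i\nsim j}e^{-t_{ij}}\Big)^h\le L^Cn^{-1/2}\,\Wl.
\]
This proves the upper bound in (a).

For (d), note that $P\in\mathcal P_m(G^*)$ and $d\le m^B$ for every $m\ge n$. The negligible events at all these sample sizes have total probability $O(n^{1-3B})$. Outside them, \eqref{eq:ext} and \eqref{eq:R} show that an error at sample size $m$ requires, for some extension $A$ of some $j$,
\begin{equation}\label{eq:seq}
mD_U(m)\ge\tfrac12\nu\log m-C,\qquad\text{where }U=\{j\}\cup mb(j)\cup A,\quad\nu=\sum_{i\in A}\nu_{ij}.
\end{equation}
Here $D_U(m)$ is computed from the first $m$ observations. If $k\le m\le k(1+1/\log k)$, then \eqref{eq:seq} implies $kD_U(m)\ge\frac12\nu\log k-C$.

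The empirical distributions form a reverse martingale, so by convexity $\exp\{\theta kD_U(m)\}$ is a reverse submartingale in $m\ge k$. Doob's inequality and \eqref{eq:mgf}, with $\theta=1-1/\log k$, bound the probability that \eqref{eq:seq} occurs in this block by $(\log k)^Ck^{-\nu/2}$. An interval $[k,2k]$ is covered by $O(\log k)$ blocks. Summing over dyadic intervals shows that \eqref{eq:seq} occurs for some $m\ge n$ with probability at most $L^C\prod_{i\in A}e^{-t_{ij}}$. Summing over $j$ and $A$ and using \eqref{eq:sums} proves (d).

\subsection*{A.5 The upper bound in (b)}
We may assume $\Wg\le1$. Suppose first that all variables have the same number of states, and put
\begin{equation}\label{eq:sigma}
a_j=n^{-(r_j-1)^2q_{mb(j)}/4}\le n^{-1/4},\qquad\sigma=\sum_ja_j.
\end{equation}
Then $e^{-\tau_{ij}}=a_ia_j$, so \eqref{eq:sums} gives $\sigma^2\le L^{1/2}+(\Delta+1)n^{-1/4}\sigma$. Hence $\sigma\le L$ and $Z\le\sum_ja_j^2\le n^{-1/4}L\le n^{-\delta}$. It therefore suffices to treat the case $Z\le n^{-\delta}$.

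We redistribute the penalty of a false edge between its endpoints. Put $\phi_{ij}=\tau_{ij}-t_{ij}$, so that $\phi_{ij}=-\phi_{ji}$. For $J\subseteq V$ and an extension $A$ of $j$, define
\[
\Lambda_j^J(A)=\Lambda_j(A)-\sum_{i\in A\setminus J}\phi_{ij}.
\]
Later $J$ will be the set of nodes with irregular blankets. By \eqref{eq:ext}, on $\Omega$,
\begin{equation}\label{eq:transfer}
\Lambda_j^J(A)\le R_j(A)-\sum_{i\in A\setminus J}\tau_{ij}-\sum_{i\in A\cap J}t_{ij}-\tfrac12L\,\mathbf 1\{|A|\ge2\}+C.
\end{equation}
Let $K=\lceil8B/\delta\rceil$. We claim that, outside an event of probability $C\Wg$, the following statements hold.
\begin{enumerate}
\item[(i)] $\Lambda_{ij}+\Lambda_{ji}<0$ for all $i\nsim j$.
\item[(ii)] $\Lambda_j^\varnothing(\{i\})<\delta L/(4s)$ for all $i\nsim j$.
\item[(iii)] $\Lambda_j^\varnothing(A)<-L/4$ for all extensions with $|A|\ge2$.
\item[(iv)] For every nonempty $J$, at most $4Ks|J|$ nodes $j$ have an extension $A$ with $A\cap J\ne\varnothing$ and $\Lambda_j^J(A)\ge-\delta L/4$.
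\end{enumerate}
Statement (i) follows from Lemma \ref{lem:edge}. By \eqref{eq:transfer}, \eqref{eq:tail} and \eqref{eq:sums}, statements (ii) and (iii) fail on $\Omega$ with probabilities at most $L^Cn^{-\delta/(4s)}\Wg$ and $L^Cn^{-1/4}\Wg$.

To prove (iv), fix $J$ of size $\ell\ge1$ and put $y_j=\sum_{i\in J:\,i\nsim j}e^{-t_{ij}}$. Then $\sum_jy_j\le\ell Z\le\ell n^{-\delta}$. Set aside the at most $\ell$ nodes with $y_j>1$. For any other node $j$ and any extension $A$ that meets $J$, let $\mathcal E_{j,A}$ be the event that the right side of \eqref{eq:transfer} is at least $-\delta L/4$. By \eqref{eq:tail}, its conditional probability given $\mathbf x_{V\setminus j}$ is at most
\[
b_{j,A}=L^Cn^{\delta/4}\prod_{i\in A\setminus J}e^{-\tau_{ij}}\prod_{i\in A\cap J}e^{-t_{ij}}.
\]
By \eqref{eq:sums}, these numbers satisfy
\[
\sum_{j,A}b_{j,A}\le L^Cn^{\delta/4}\sum_jy_j\sum_{h=1}^s(1+L^{1/2})^{h-1}\le\ell n^{-\delta/2}.
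\]

Put $k=K\ell$, and suppose that such events occur at $(2s+1)k$ different nodes. Choose one extension $A$ at each of these nodes and draw arrows from $j$ to the members of $mb(j)\cup A$. All out-degrees are at most $s$, so every subgraph has a node of total degree at most $2s$, and the nodes can be properly colored with $2s+1$ colors. We can thus select $k$ of the nodes with no arrows between them.

For any fixed family of $k$ pairs $(j,A)$ with distinct nodes and no such arrows, the events $\mathcal E_{j,A}$ are conditionally independent given the columns of all other nodes. Summing over the families bounds the probability of our supposition by
\[
\frac{(\ell n^{-\delta/2})^k}{k!}\le\Big(\frac eK\Big)^kn^{-\delta k/2}\le n^{-4B\ell}.
\]
There are at most $n^{B\ell}$ sets $J$ of size $\ell$, and $\ell+(2s+1)K\ell\le4Ks\ell$. Hence (iv) fails only on a negligible event.

Now assume $\Omega$, the conclusion of Lemma \ref{lem:irregular}, and (i)--(iv). Let $G\ne G^*$, and let $J$ be the set of nodes whose blankets in $G$ are irregular. For $j\notin J$ put $A_j=mb_G(j)\setminus mb(j)$. The transfers between nodes outside $J$ cancel. Therefore the log-score of $G$ minus that of $G^*$ is at most
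\begin{equation}\label{eq:total}
-s^3|J|L+\sum_{j\notin J:\,A_j\ne\varnothing}\Lambda_j^J(A_j).
\end{equation}
Call a node in this sum a \emph{leaf} if $A_j=\{i\}$ with $i\notin J$, and a \emph{center} otherwise. The nodes split into groups of two kinds: two leaves attached to each other, or a center together with its attached leaves. A group of the first kind contributes a negative amount, by (i). In a group of the second kind there are at most $s$ leaves, which together contribute less than $\delta L/4$, by (ii).

If the center has $A_j\cap J=\varnothing$, then $|A_j|\ge2$ and the group contributes a negative amount, by (iii). This proves that \eqref{eq:total} is negative when $J=\varnothing$, since there is then at least one group.

If the center has $A_j\cap J\ne\varnothing$, the group contributes a negative amount unless the center is counted in (iv). In that case \eqref{eq:transfer}, \eqref{eq:R} and the definition of $\Omega$ bound its contribution by
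\[
R_j(A_j)+L\le\big(4B(B+1)(s+1)+1\big)L.
\]
The sum in \eqref{eq:total} is therefore at most $C_1s^2|J|L$, where $C_1$ depends only on $B$ and $\delta$. Choosing $s>C_1$ makes \eqref{eq:total} negative also when $J\ne\varnothing$. Thus $G^*$ is the unique global maximizer.

\subsection*{A.6 The lower bounds in (a) and (b), and part (c)}
Let $u_j$ be the indicator that $x_j$ is the first state, and consider
\[
p(x)\propto\exp\Big(\beta\sum_ju_j+\beta\sum_{\{i,j\}\in E}u_iu_j\Big),\qquad\beta=\frac{L^2}{\sqrt n}.
\]
Its full conditional probabilities are $(1+O(\beta))/r_j$, so (C1) holds for large $n$. In every full conditional, the odds of the first state against the second are at least $e^\beta$. Pinsker's inequality gives $\eta\ge c\beta^2$. For an edge $\{i,j\}$, the conditional table of $(X_i,X_j)$ given the other variables has a $2\times2$ minor of size at least $c\beta$. It is therefore at distance at least $c\beta$ from every product table, and $\kappa\ge c\beta^2$. Since $n\beta^2=L^4$, the distribution belongs to $\mathcal P_n(G^*)$.

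For a set $U$ of bounded size, $P_U$ is within $O(\beta)$ of the uniform distribution. In Lemma \ref{lem:gauss} we may thus use the projections $\Pi_{ij}$ of the uniform distribution. Under any positive product distribution, the functions of $X_U$ decompose into orthogonal interaction spaces $\mathcal H_T$, $T\subseteq U$, of dimensions $\prod_{k\in T}(r_k-1)$, and $\Ex_S$ projects onto $\bigoplus_{T\subseteq S}\mathcal H_T$. Hence $\Pi_{ij}$ projects onto the sum of the spaces indexed by
\[
\mathcal T_{ij}=\big\{T:\{i,j\}\subseteq T\subseteq\{i,j\}\cup mb(j)\big\}.
\]
The spaces indexed by $\mathcal T_{ij}\cap\mathcal T_{ji}$ have total dimension $\mu_{ij}$.

For the local estimator let $\mathcal E_{ij}=\{\Lambda_{ij}\ge1\}$ and $\omega_{ij}=w_{ij}$. For the global estimator let $\mathcal E_{ij}=\{\Lambda_{ij}+\Lambda_{ji}\ge1\}$ and $\omega_{ij}=v_{ij}$. The corresponding Gaussian events are
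\[
\tfrac12\chi^2_{\nu_{ij}}\ge t_{ij}+O(1)\qquad\text{and}\qquad\tfrac12\chi^2_{\mu_{ij}}+\tfrac14\chi^2_{\nu_{ij}+\nu_{ji}-2\mu_{ij}}\ge\tau_{ij}+O(1),
\]
with independent summands in the second. Lemma \ref{lem:gauss} with $a=3B$ and the tail estimates in Section A.3 give $\Pr(\mathcal E_{ij})\asymp\omega_{ij}$ in both cases.

If $\mathcal T_{ij}\cup\mathcal T_{ji}$ and $\mathcal T_{i'j'}\cup\mathcal T_{j'i'}$ are disjoint, the Gaussian forms of the two pairs are independent. Lemma \ref{lem:gauss} then gives $\Pr(\mathcal E_{ij}\cap\mathcal E_{i'j'})\le C\omega_{ij}\omega_{i'j'}$. Otherwise both $i'$ and $j'$ lie in $\{i,j\}\cup mb(i)\cup mb(j)$, which leaves at most $(2\Delta+2)^2$ pairs $(i',j')$ for each $(i,j)$.

Take any nonempty family of pairs, with total weight $\omega=\sum\omega_{ij}$, and let $Y$ count the events of the family that occur. We have shown that $\Ex Y\ge c\omega$ and $\Ex Y^2\le C(\omega+\omega^2)$. The Paley--Zygmund inequality gives
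\begin{equation}\label{eq:PZ}
\Pr\big(Y\ge\tfrac12\Ex Y\big)\ge\frac{(\Ex Y)^2}{4\,\Ex Y^2}\ge c\min(1,\omega).
\end{equation}
Each event $\mathcal E_{ij}$ produces a strictly better competitor for the respective estimator. Applying \eqref{eq:PZ} to all pairs proves the lower bounds in (a) and (b).

For (c), let $i$ attain the maximum in the definition of $Z$. The local events with this $i$ have total weight at least $n^\delta L^{-1/2}$. By \eqref{eq:PZ}, with probability at least $c$ the set $S_1=\{j:i\nsim j,\ \Lambda_{ij}\ge1\}$ has at least $n^{\delta/2}$ members. Since $Z\ge n^\delta$, we can fix in advance a set $S_0$ of $m_1$ nodes $j$ with $i\nsim j$. The following statements hold with probability $1-o(1)$.
\begin{itemize}
\item There are no repeats on $S_0$, by the estimate in Case 4 of Lemma \ref{lem:irregular}.
\item Every $j\in S_0$ has $\Lambda_{ij}\ge-BL$, by \eqref{eq:stirling} and Hoeffding's inequality for these $O(L)$ tables.
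\item $M_i(mb(i))\le np_i$, because the ratio $M_i(mb(i))/p_i$ has mean one.
\item $\log(r_i^np_i)\le CL^4$, by Chebyshev's inequality. Indeed, this is a sum of $n$ independent terms, each of size $O(\beta)$ and with mean $O(\beta^2)$.
\end{itemize}
Add to $G^*$ all edges from $i$ to $S_0\cup S_1$. The score of node $i$ becomes exactly $r_i^{-n}$, so its log-score falls by at most $O(L^4)$. The nodes of $S_0\setminus S_1$ lose at most $O(L^2)$ in total, while those of $S_1$ gain at least $n^{\delta/2}$. The new graph has a higher score than $G^*$. This proves (c) and completes the proof of Theorem \ref{thm:main}. \qed

\section*{Appendix B.}
Here we prove the remaining results of Section 4, in the notation of Appendix A.

\begin{proof}[Proof of Corollary \ref{cor:examples}]
Define $a_j$ and $\sigma$ by \eqref{eq:sigma}. Pairs at graph distance at least three have $\mu_{ij}=(r-1)^2$, and each node has a bounded number of nodes within distance two. Therefore
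\[
\Wg=\sigma^2L^{(r-1)^2/2-1}+O(L^Cn^{-1/4}\sigma),
\]
and $\Wg\to0$ exactly when $\sigma=o(L^{1/2-(r-1)^2/4})$.

For a regular graph, $\sigma=dn^{-\nu/4}$ and $\Wl=d(d-1-\Delta)n^{-\nu/2}L^{\nu/2-1}$. This gives the first two rows. A grid has four nodes of degree two, order $\sqrt d$ nodes of degree three, and order $d$ nodes of degree four. Thus, for $d\ge9$,
\[
\sigma\asymp n^{-1}+d^{1/2}n^{-2}+dn^{-4},\qquad\Wl\asymp dn^{-2}L+d^{3/2}n^{-4}L^3+d^2n^{-8}L^7,
\]
which gives the third row.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:uniform}]
The probability that two observations agree on $V\setminus j$ for some $j$ is at most $dn^2r^{-(d-1)}=o(1)$. Outside this event the complete graph has score $r^{-nd}$, which is the true probability of the dataset. The columns are independent. Applying \eqref{eq:cell} to each whole column, and Markov's inequality to the square root of the score ratio, gives
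\[
\Pr\Big(\prod_jM_j(\varnothing)\ge r^{-nd}\Big)\le(Cn^{-1/8})^d=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prior}]
For (a), choose $s>B$ large enough for Case 2 of Lemma \ref{lem:irregular}, and so that $(\gamma-2)s\ge1+\gamma\Delta$. When $C_0$ is large, the bounds \eqref{eq:true}, \eqref{eq:ext} and \eqref{eq:under} hold on $\Omega$ for the present $d$, because their proofs need only (C1) and a large ratio $n/\log(nd)$. We work on $\Omega$.

A blanket of size at most $s$ that misses a neighbor gains at most a factor $d^{\gamma\Delta}$ from the prior. It is excluded by \eqref{eq:true} and \eqref{eq:under} when $C_0$ is large. By \eqref{eq:ext} and \eqref{eq:tail}, extensions cause an error with probability at most
\[
\sum_{h=1}^sd^{h+1}\,C(\log nd)^C\,d^{-\gamma h}n^{-1/2}\le C(\log nd)^Cd^{2-\gamma}n^{-1/2}\le L^Cn^{-1/2}.
\]

A blanket of size $m>s$ can cause an error only if $M_j(S)/p_j\ge d^{\gamma(m-\Delta)}n^{-B}$. The ratio has mean one, so the probability of an error of this size is at most
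\[
d^{m+1-\gamma(m-\Delta)}n^B\le d^{-m}n^B.
\]
The sizes with $d^m\ge n^{B+1}$ contribute at most $2/n$ in total. For any remaining size we have $m^m\le d^m<n^{B+1}$ and $m>B+1$. This implies $d\le n$ and, for large $n$, also $m\le c_0L$. Case 2 of Lemma \ref{lem:irregular} excludes these blankets even without the prior, and the prior penalizes them more than the true blanket. This proves (a).

For (b), $P$ is a product distribution, so the decomposition in Section A.6 applies directly, with $\nu_{ij}=\mu_{ij}=1$. Adding the edge $\{i,j\}$ improves the global score on the event $\Lambda_{ij}+\Lambda_{ji}\ge2\gamma\log d+1$. Since $\log d=O(L)$, the argument leading to \eqref{eq:PZ} applies with a sufficiently large $a$ in Lemma \ref{lem:gauss} and with $\omega_{ij}=d^{-\gamma}(nL)^{-1/2}$. The total weight is of order $d^{2-\gamma}(nL)^{-1/2}$, which tends to infinity. Hence $\Pr(\Fg)\ge c$ for all large $n$.
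\end{proof}

\begin{thebibliography}{99}
\bibitem[Agrawal(2020)]{Agrawal2020}
R.~Agrawal. Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Transactions on Information Theory}, 66, 2020. arXiv:1904.02291.

\bibitem[Barber and Drton(2015)]{Barber2015}
R.~F. Barber and M.~Drton. High-dimensional Ising model selection with Bayesian information criteria. \emph{Electronic Journal of Statistics}, 9, 2015. arXiv:1403.3374.

\bibitem[Barron and Cover(1991)]{Barron1991}
A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37, 1991.

\bibitem[Besag(1975)]{Besag1975}
J.~Besag. Statistical analysis of non-lattice data. \emph{The Statistician}, 24, 1975.

\bibitem[Bresler et~al.(2013)]{Bresler2013}
G.~Bresler, E.~Mossel, and A.~Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. \emph{SIAM Journal on Computing}, 42, 2013.

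\bibitem[Chen and Chen(2008)]{Chen2008}
J.~Chen and Z.~Chen. Extended Bayesian information criteria for model selection with large model spaces. \emph{Biometrika}, 95, 2008.

\bibitem[Csisz\'ar and Shields(2000)]{Csiszar2000}
I.~Csisz\'ar and P.~C. Shields. The consistency of the BIC Markov order estimator. \emph{Annals of Statistics}, 28:1601--1619, 2000.

\bibitem[Csisz\'ar and Talata(2006)]{Csiszar2006}
I.~Csisz\'ar and Z.~Talata. Consistent estimation of the basic neighborhood of Markov random fields. \emph{Annals of Statistics}, 34, 2006.

\bibitem[Hamilton et~al.(2017)]{Hamilton2017}
L.~Hamilton, F.~Koehler, and A.~Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem[Klivans and Meka(2017)]{Klivans2017}
A.~Klivans and R.~Meka. Learning graphical models using multiplicative weights. In \emph{IEEE Symposium on Foundations of Computer Science}, 2017.

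\bibitem[Lauritzen(1996)]{Lauritzen1996}
S.~L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem[Leonardi et~al.(2019)]{Leonardi2019}
F.~Leonardi, R.~R.~S. Carvalho, and I.~M. Frondana. Structure recovery for partially observed discrete Markov random fields on graphs under not necessarily positive distributions. arXiv:1911.12198, 2019.

\bibitem[Leonardi and Severino(2023)]{Leonardi2023}
F.~Leonardi and M.~T.~F. Severino. Model selection for Markov random fields on graphs under a mixing condition. arXiv:2311.01999, 2023.

\bibitem[Pensar et~al.(2017a)]{Pensar2017}
J.~Pensar, H.~Nyman, J.~Niiranen, and J.~Corander. Marginal pseudo-likelihood learning of discrete Markov network structures. \emph{Bayesian Analysis}, 12:1195--1215, 2017. Preprint arXiv:1401.4988, 2014.

\bibitem[Pensar et~al.(2017b)]{Pensar2017b}
J.~Pensar, H.~Nyman, and J.~Corander. Structure learning of contextual Markov networks using marginal pseudo-likelihood. \emph{Scandinavian Journal of Statistics}, 44, 2017. arXiv:2103.15540.

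\bibitem[Pensar et~al.(2019)]{Pensar2019}
J.~Pensar, Y.~Xu, S.~Puranen, M.~Pesonen, Y.~Kabashima, and J.~Corander. High-dimensional structure learning of binary pairwise Markov networks: a comparative numerical study. arXiv:1901.04345, 2019.

\bibitem[Ravikumar et~al.(2010)]{Ravikumar2010}
P.~Ravikumar, M.~J. Wainwright, and J.~D. Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. \emph{Annals of Statistics}, 38, 2010.

\bibitem[Santhanam and Wainwright(2012)]{Santhanam2012}
N.~P. Santhanam and M.~J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. \emph{IEEE Transactions on Information Theory}, 58, 2012.

\bibitem[Scutari(2018)]{Scutari2018}
M.~Scutari. Dirichlet Bayesian network scores and the maximum relative entropy principle. \emph{Behaviormetrika}, 45, 2018. arXiv:1708.00689.

\bibitem[Sontag et~al.(2011)]{Sontag2011}
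D.~Sontag, A.~Globerson, and T.~Jaakkola. Introduction to dual decomposition for inference. In \emph{Optimization for Machine Learning}. MIT Press, 2011.

\bibitem[Suzuki(2017)]{Suzuki2017}
J.~Suzuki. A theoretical analysis of the BDeu scores in Bayesian network structure learning. \emph{Behaviormetrika}, 44, 2017. arXiv:1607.04427.
\end{thebibliography}

\end{document}
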